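\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\def\A{{\mathcal{A}}}
\def\DP{\textnormal{\textbf{(DP)}}}
\def\OP{\textnormal{\textbf{(OP)}}}
\def\KP{\textnormal{\textbf{(KP)}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title[Continuous Kantorovich potentials]{Monge--Kantorovich duality with bounded continuous potentials: exact conditions on the cost and on the marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the Kantorovich dual problem on a finite product of completely regular Hausdorff spaces has a bounded continuous solution, without duality gap, for all Baire marginals, provided that the partial infima of the cost over product sets are bounded and continuous. On sequential spaces, in particular on metric spaces, this condition is also necessary. It allows unbounded and discontinuous costs. For bounded costs which are equicontinuous in each variable, we determine exactly the finitely additive marginals for which a solution always exists.
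\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}

Let $X_1,\dots,X_N$, $N\geq 2$, be nonempty completely regular Hausdorff spaces with product $X$, let $\mu_i$ be a probability on $X_i$, and let $c:X\to\R\cup\{+\infty\}$ be lower semicontinuous and bounded from below. For a tuple $\phi=(\phi_1,\dots,\phi_N)$ of functions $\phi_i:X_i\to\R$, put $\oplus\phi(x):=\sum_i\phi_i(x_i)$. The dual problem of Kantorovich reads
$$\DP\qquad v_{\max}\DP:=\sup\Big\{\sum_{i=1}^N\int_{X_i}\phi_i\,d\mu_i:\ \phi_i\in C_b(X_i),\ \oplus\phi\leq c\Big\},$$
where $C_b$ stands for bounded continuous real functions. When the marginals are Radon, the primal problem is
$$\KP\qquad v_{\min}\KP:=\inf\Big\{\int_X c\,d\pi:\ \pi\in\Pi(\mu_1,\dots,\mu_N)\Big\},$$
the infimum being over Radon probabilities with these marginals. Beyond the Radon case we follow M. Bachir \cite{Ba} and use
$$\OP\qquad v_{\min}\OP:=\inf\Big\{\int_X c\,d\gamma:\ \gamma\in\Gamma(\mu_1,\dots,\mu_N)\Big\},$$
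where the plans are only finitely additive (see Section~\ref{S1}). The books \cite{Sa,Vi} present the theory on Polish spaces. Radon measures on general spaces are treated by H. G. Kellerer \cite{Ke} and D. A. Edwards \cite{Ed}.

\medskip
\paragraph{\bf Purpose of the article} Bachir \cite[Corollary 2]{Ba} proved that, for $N=2$, the problems \DP{} and \OP{} have solutions and the same value under three hypotheses: the marginals are separable Baire measures, $c$ is bounded, and $c$ is equicontinuous in each variable (the property $(H)$). We show that none of the three is needed, and we find what is needed instead. The relevant condition, which we call $(B)$, is that for each $i$ and all nonempty sets $A_j\subseteq X_j$, $j\neq i$, the function
$$x_i\longmapsto\inf\{c(x_1,\dots,x_N):\ x_j\in A_j\text{ for all }j\neq i\}$$
belongs to $C_b(X_i)$. We obtain the following results, for every $N$.

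$1.$ If $c$ has the property $(B)$, then for all Baire marginals \DP{} and \OP{} have solutions and the same value (Theorem~\ref{exist} and Corollary~\ref{main}). Bounded costs with $(H)$ have $(B)$, and so do all real-valued, separately continuous, lower semicontinuous costs on compact spaces.

$2.$ The condition cannot be weakened. On a class of spaces containing all sequential spaces, \DP{} has a solution for all marginals \emph{if and only if} $c$ has the property $(B)$ (Theorem~\ref{converse}). For bounded costs on separable metric spaces, marginals of full support already force $(B)$ (Corollary~\ref{classical}).

$3.$ On arbitrary completely regular Hausdorff spaces, we characterize the finitely additive marginals for which \DP{} has a solution for every bounded cost with $(H)$ (Theorem~\ref{charges}). The only obstruction is that one marginal fails to be $\sigma$-additive while another one charges each member of an infinite, disjoint, locally finite family of cozero sets.

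\medskip
\paragraph{\bf Comments on earlier work and on the method} Dual solutions which are merely integrable exist in great generality, see \cite[Theorem 2.21]{Ke} and \cite[Proposition 3]{RR}. Continuous solutions are usually obtained from equicontinuity and the Arzel\`a--Ascoli theorem. This is so in \cite{Ba}, and in the recent work of Cheryala, Alaya and Bouzebda \cite{CAB} on several marginals, where the spaces are compact metric or the sections of the cost are totally bounded in the uniform norm. Staudt, Hundrieser and Munk \cite[Lemma 2]{SHM} obtain continuity on those parts of the support from which an optimal plan sends no mass to infinity. All these conditions are sufficient ones, and we know of no earlier condition that is also necessary. The idea of asking for all costs that behave well for all marginals goes back to Levin and Milyutin \cite{LM}, who studied the equality of the values. Finitely additive plans are studied by Rigo \cite{Ri}, whose marginals remain $\sigma$-additive.

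Under $(B)$ the potentials need not be equicontinuous. We first bound them by an outer measure estimate, and then use weak compactness and convex combinations, as in the theory of integrable solutions. The converse rests on the inequality of Simons \cite{Si}, known from proofs of James' weak compactness theorem. It turns attainment for all marginals into a uniform property of the cost. For finitely additive marginals, almost everywhere convergence is not available, and we work on the supports in the Stone--\v{C}ech compactifications.

Let us make the scope precise. A non-separable Baire measure exists only if there is a real-valued measurable cardinal (see \cite{Du}), so the removal of separability matters only in that case. The other improvements involve no such hypothesis and are already visible on the real line. The converse requires some assumption on the spaces (Remark~\ref{omega}). We do not treat the abstract problem \textbf{(GDP)} of \cite{Ba}.

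\medskip
Section~\ref{S1} fixes the notation and discusses the property $(B)$. Existence is proved in Section~\ref{S2}, duality in Section~\ref{S3}, and the converse in Section~\ref{S4}. Section~\ref{S5} deals with finitely additive marginals. Section~\ref{S6} returns to the problem \KP{} and gives examples.

\section{Background and definitions}\label{S1}

All spaces are nonempty, completely regular and Hausdorff.

\subsection{Measures and charges} For a space $Z$, let $\mathcal M^1(Z)$ be the set of positive linear functionals $\mu$ on $C_b(Z)$ with $\mu(1)=1$. By Alexandroff's theorem \cite[Theorem 7.9.1]{Bo}, these are the integrals against regular finitely additive probabilities on the algebra generated by the zero-sets. The Baire probability measures form the subset $\mathcal P_\sigma(Z)$ of those $\mu$ such that $\mu(f_n)\to0$ whenever $f_n\downarrow 0$ pointwise. A probability is \emph{discrete} if it is a countable convex combination of Dirac masses.

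Let $lsc_{bi}(X)$ be the set of lower semicontinuous functions $X\to\R\cup\{+\infty\}$ which are bounded from below. For $c\in lsc_{bi}(X)$ and $\gamma\in\mathcal M^1(X)$ we set, as in \cite{Ba},
$$\int_X c\,d\gamma:=\sup\{\gamma(f):\ f\in C_b(X),\ f\leq c\}.$$
Put $\mathcal C:=\prod_iC_b(X_i)$ and $\A(c):=\{\phi\in\mathcal C:\oplus\phi\leq c\}$. Given $\mu_i\in\mathcal M^1(X_i)$, write $J(\phi):=\sum_i\mu_i(\phi_i)$ and
$$\Gamma(\mu_1,\dots,\mu_N):=\{\gamma\in\mathcal M^1(X):\ \gamma(\oplus\phi)=J(\phi)\text{ for all }\phi\in\mathcal C\}.$$
A solution of \DP{} is a maximizer of $J$ on $\A(c)$. Replacing a cost by its lower semicontinuous envelope leaves $\A(c)$ unchanged, so lower semicontinuity is no restriction in the study of \DP.

\subsection{The properties $(H)$ and $(B)$} Put $X_{-i}:=\prod_{j\neq i}X_j$. For $a\in X_{-i}$ and $z\in X_i$, the corresponding point of $X$ is written $(a,z)$. The functions $c(a,\cdot)$ are the \emph{sections} of $c$. A \emph{box} is a product of nonempty subsets of the factors. For a box $A\subseteq X_{-i}$, let
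$$c_A(z):=\inf_{a\in A}c(a,z),\qquad z\in X_i.$$

\begin{definition}
A cost $c$ has the property $(H)$ if it is real-valued and $\{c(a,\cdot):a\in X_{-i}\}$ is equicontinuous for each $i$. It has the property $(B)$ if $c_A\in C_b(X_i)$ for each $i$ and each box $A\subseteq X_{-i}$.
\end{definition}

Under $(B)$, the sections are bounded and continuous (take singletons), and $c$ is bounded from below (take $A=X_{-i}$). For a tuple $u$ of bounded functions $u_j:X_j\to\R$, not assumed measurable, define the $c$-transforms
$$T_iu(z):=\inf_{a\in X_{-i}}\Big\{c(a,z)-\sum_{j\neq i}u_j(a_j)\Big\},\qquad z\in X_i.$$
We call $u$ \emph{conjugate} if $u_i=T_iu$ for all $i$. Adding constants with zero sum to the components changes neither this property, nor $\oplus u$, nor $J$. The successive transforms used in $(ii)$ below are standard, see for instance \cite[Lemma 6]{CAB}.

\begin{proposition}\label{transform}
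Suppose that $c$ has the property $(B)$, and let $u$ be a tuple of bounded functions.

$(i)$ $T_iu\in C_b(X_i)$ for every $i$.

$(ii)$ If $\oplus u\leq c$, there is a conjugate $\phi\in\A(c)$ with $\phi_i\geq u_i$ for every $i$.

$(iii)$ $c\in lsc_{bi}(X)$.
\end{proposition}

\begin{proof}
$(i)$ If each $u_j$ takes finitely many values, the level sets split $X_{-i}$ into finitely many boxes $A$, on each of which $\sum_{j\neq i}u_j$ is a constant $t_A$. Then $T_iu=\min_A(c_A-t_A)\in C_b(X_i)$. The general case follows by uniform approximation, since $\|T_iu-T_iu'\|_\infty\leq\sum_{j\neq i}\|u_j-u_j'\|_\infty$.

$(ii)$ For $i=1,\dots,N$ in turn, replace the $i$-th component of the current tuple $w$ by $T_iw$. Each step increases the tuple and keeps the inequality $\oplus w\leq c$. By $(i)$ the final tuple $\phi$ lies in $\A(c)$, and hence $\phi_i\leq T_i\phi$. Also $\phi_i=T_iw$ for some $w\leq\phi$, so $\phi_i\geq T_i\phi$.

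$(iii)$ Fix $x\in X$. Let $u_i$ equal $c(x)/N$ at $x_i$ and $c(x)/N-(c(x)-\inf c)$ elsewhere. Then $\oplus u\leq c$ with equality at $x$. By $(ii)$, $c$ has a continuous minorant touching it at $x$.
\end{proof}

In the main special cases, $(B)$ takes a familiar form.

\begin{proposition}\label{meaning}
$(i)$ A bounded cost with the property $(H)$ has the property $(B)$.

$(ii)$ Let $N=2$. Then $c$ has $(B)$ if and only if it is bounded from below, its sections are bounded and continuous, and for $i=1,2$ and all $z_0\in X_i$,
\begin{equation}\label{equi}
\liminf_{z\to z_0}\ \inf_{a\in X_{-i}}\big(c(a,z)-c(a,z_0)\big)\geq0.
\end{equation}

$(iii)$ Let all $X_i$ be compact. Then $c$ has $(B)$ if and only if it is real-valued, separately continuous and lower semicontinuous.
\end{proposition}

\begin{proof}
If $c$ is bounded from below and has bounded continuous sections, each $c_A$ is bounded and upper semicontinuous. If \eqref{equi} holds, $c_A$ is also lower semicontinuous. This gives $(i)$ and the ``if'' part of $(ii)$. Conversely, for $N=2$ the infimum in \eqref{equi} is the $c$-transform of the bounded function $c(\cdot,z_0)$. Under $(B)$ it is continuous in $z$, and it vanishes at $z_0$.

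In $(iii)$, necessity follows from Proposition~\ref{transform}. For sufficiency, $c$ is bounded from below and has bounded sections by compactness. Separate continuity, applied to one variable at a time, gives $c_A=c_{\overline A}$. The infimum of a jointly lower semicontinuous function over a compact set of parameters is lower semicontinuous, so $c_A\in C_b(X_i)$.
\end{proof}

\section{Solutions of \DP{} for arbitrary Baire marginals}\label{S2}

A cost with the property $(B)$ may be unbounded, so we begin with a uniform estimate for the potentials.

\begin{lemma}\label{bound}
Let $c\geq0$ have the property $(B)$ and let $\mu_i\in\mathcal P_\sigma(X_i)$. There is $C<+\infty$ such that every conjugate $\phi\in\A(c)$ with $J(\phi)\geq0$ satisfies $\max_i\|\phi_i\|_\infty\leq C$, after addition of constants with zero sum.
\end{lemma}

\begin{proof}
Let $P$ be the product of the $\mu_i$ on the product of the Baire $\sigma$-algebras, and $P^*$ its outer measure. For $M\in\N$, let $E_M$ be the set of $x\in X$ such that the $N$ sections of $c$ through $x$ are bounded by $M$. These sets increase to $X$, so $P^*(E_M)\to1$. Fix $M$ with
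$$q:=\frac{N}{N-1}P^*(E_M)>1.$$
Let $s_i:=\sup\phi_i$, $S:=\sum_is_i$ and $u_i:=s_i-\phi_i$. Since $c\geq0$, we have $\phi_i=T_i\phi\geq s_i-S$, that is, $0\leq u_i\leq S$. For $x\in E_M$, taking the supremum of $\oplus\phi\leq c$ along the $i$-th section through $x$ gives $S-\sum_{j\neq i}u_j(x_j)\leq M$. Summing over $i$, we get
$$\oplus u(x)\geq\frac{N}{N-1}(S-M).$$
The set where this inequality holds is measurable and contains $E_M$. Hence, if $S\geq M$,
$$0\leq J(\phi)=S-\int_X\oplus u\,dP\leq S-q(S-M).$$
In all cases $S\leq C:=qM/(q-1)$. Adding constants with zero sum, we can make every $s_i$ equal to $S/N$, and then $\|\phi_i\|_\infty\leq S\leq C$.
\end{proof}

\begin{theorem}\label{exist}
Let $X_1,\dots,X_N$ be completely regular Hausdorff spaces and let $c$ have the property $(B)$. For all $\mu_i\in\mathcal P_\sigma(X_i)$, the problem \DP{} has a conjugate solution in $C_b(X_1)\times\dots\times C_b(X_N)$.
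\end{theorem}

\begin{proof}
Adding a constant, assume $c\geq0$, so that $0\in\A(c)$. By Proposition~\ref{transform}$(ii)$ and Lemma~\ref{bound}, there is a uniformly bounded maximizing sequence $(\phi^n)$ in $\A(c)$. In particular $v:=v_{\max}\DP$ is finite. A subsequence converges weakly in the Hilbert space $\prod_iL^2(\mu_i)$. By Mazur's lemma and a further extraction, there are $\psi^n\in\operatorname{conv}\{\phi^k:k\geq n\}$ such that $(\psi^n_i)_n$ converges $\mu_i$-almost everywhere for each $i$. Moreover $\psi^n\in\A(c)$ and $J(\psi^n)\to v$.

Define $u_i:=\liminf_n\psi^n_i$ at every point of $X_i$. These are bounded Baire functions, and $\oplus u\leq\liminf_n\oplus\psi^n\leq c$ everywhere. Dominated convergence gives $\sum_i\int u_i\,d\mu_i=v$. Proposition~\ref{transform}$(ii)$ provides a conjugate $\phi\in\A(c)$ with $\phi\geq u$. Then $J(\phi)\geq v$, so $\phi$ is a solution.
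\end{proof}

\section{Equality of the values of \DP{} and \OP}\label{S3}

In \cite{Ba}, duality is deduced from a solution of \DP{} by a Lagrange multiplier rule. It holds in fact without any hypothesis, by the usual Hahn--Banach argument (compare \cite{Ed} and \cite[Theorem 3]{Ri}). We include the proof since our marginals may be finitely additive.

\begin{proposition}\label{duality}
Let $c\in lsc_{bi}(X)$ and $\mu_i\in\mathcal M^1(X_i)$. Then \OP{} has a solution and $v_{\min}\OP=v_{\max}\DP$ in $\R\cup\{+\infty\}$.
\end{proposition}

\begin{proof}
Write $\Gamma:=\Gamma(\mu_1,\dots,\mu_N)$ and $v:=v_{\max}\DP$. By the definitions, $\int c\,d\gamma\geq v$ for $\gamma\in\Gamma$. For $f\in C_b(X)$ let $Q(f):=\sup\{J(\phi):\phi\in\A(f)\}$. Since $J(\phi)\leq\sup\oplus\phi$, we have $\inf f\leq Q(f)\leq\sup f$. The functional $Q$ is superadditive and positively homogeneous. Given $f$, the Hahn--Banach theorem thus yields a linear $\gamma\geq Q$ with $\gamma(f)=Q(f)$. This $\gamma$ is positive, and $\gamma(\pm\oplus\phi)\geq\pm J(\phi)$ for $\phi\in\mathcal C$, so $\gamma\in\Gamma$.

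Consequently, for $f\in C_b(X)$ with $f\leq c$, the weak$^*$ compact set $K_f:=\{\gamma\in\Gamma:\gamma(f)\leq v\}$ is nonempty. As $K_{\max(f,g)}\subseteq K_f\cap K_g$, these sets have a common point $\gamma$, which satisfies $\int c\,d\gamma\leq v$.
\end{proof}

\begin{corollary}\label{main}
Let $X_1,\dots,X_N$ be completely regular Hausdorff spaces, let $c$ have the property $(B)$, and let $\mu_i\in\mathcal P_\sigma(X_i)$. There are a conjugate $\phi\in\A(c)$ and $\gamma\in\Gamma(\mu_1,\dots,\mu_N)$ such that
$$\sum_{i=1}^N\int_{X_i}\phi_i\,d\mu_i=v_{\max}\DP=v_{\min}\OP=\int_Xc\,d\gamma.$$
\end{corollary}

\begin{proof}
Combine Theorem~\ref{exist} with Propositions~\ref{transform}$(iii)$ and~\ref{duality}.
\end{proof}

For $N=2$, a conjugate pair has the form $(\xi^{c\bar c},\xi^c)$ with $\xi=\phi_1$, in the notation of \cite{Ba}. In view of Proposition~\ref{meaning}$(i)$, Corollary~\ref{main} therefore contains \cite[Corollary 2]{Ba}.

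\section{Necessity of the property $(B)$}\label{S4}

Two lemmas prepare the converse of Theorem~\ref{exist}. The first is Simons' inequality \cite{Si}, for sequences that are only pointwise bounded (see \cite{DF} for other extensions). For completeness we give a proof, which follows the idea of Oja \cite{Oj}.

\begin{lemma}\label{simons}
Let $(h_k)_{k\geq1}$ be a pointwise bounded sequence of real functions on a set $E$, and let $m\in\R$. Suppose that every function $\sum_kw_kh_k$, with $w_k\geq0$ and $\sum_kw_k=1$, has a maximum on $E$ which is at least $m$. Then $\sup_{e\in E}\limsup_kh_k(e)\geq m$.
\end{lemma}

\begin{proof}
For $n\geq0$, let $D_n$ be the set of countable convex combinations of the $h_k$ with $k>n$. Fix $\delta>0$. Choose inductively $g_n\in D_n$ such that, with $s_n:=\sum_{l<n}2^{-l-1}g_l$,
\begin{equation}\label{choice}
\sup_E(s_n+2^{-n}g_n)\leq\inf_{g\in D_n}\sup_E(s_n+2^{-n}g)+4^{-n}\delta.
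\end{equation}
The infimum is finite because $s_n+2^{-n}g\in D_0$. Put $r_n:=\sum_{l\geq n}2^{n-l-1}g_l\in D_n$, so that $r_0=s_n+2^{-n}r_n$ and $r_{n+1}=2r_n-g_n$. Let $e$ maximize $r_0$. Taking $g=r_n$ in \eqref{choice} gives $g_n(e)\leq r_n(e)+2^{-n}\delta$, that is, $r_{n+1}(e)\geq r_n(e)-2^{-n}\delta$. Hence, for all $n$,
\[\sup_{k>n}h_k(e)\geq r_n(e)\geq r_0(e)-2\delta\geq m-2\delta.\qedhere\]
\end{proof}

\begin{lemma}\label{test}
Let $c\geq0$ be lower semicontinuous, and suppose that $c\geq m$ on a box $\prod_iA_i\subseteq X$, where $0<m<+\infty$. Suppose that $\mu_i\geq r_i\rho_i$, where $r_i\in[0,1]$ and $\rho_i$ is a discrete probability with atoms in $A_i$. Then
$$v_{\max}\DP\geq m\Big(1-\sum_{i=1}^N(1-r_i)\Big).$$
\end{lemma}

\begin{proof}
Let $0<t<m$ and let $F_i\subseteq A_i$ be finite and nonempty. The open set $\{c>t\}$ contains $\prod_iF_i$, hence contains $\prod_iU_i$ for some open sets $U_i\supseteq F_i$. Choose continuous $g_i:X_i\to[0,1]$ equal to $1$ on $F_i$ and to $0$ outside $U_i$, and put $\phi_i:=t/N-t(1-g_i)$. Then $\oplus\phi\leq t$ on $\prod_iU_i$ and $\oplus\phi\leq0$ elsewhere, so $\phi\in\A(c)$. Moreover $J(\phi)\geq t\big(1-\sum_i(1-r_i\rho_i(F_i))\big)$. Let $t\to m$ and $\rho_i(F_i)\to1$.
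\end{proof}

Recall that $Z$ is an \emph{$s_\R$-space} if every sequentially continuous real function on $Z$ is continuous. All sequential spaces are of this kind, among them metric spaces and the finite powers of the Sorgenfrey line.

\begin{theorem}\label{converse}
Let $X_1,\dots,X_N$ be completely regular Hausdorff $s_\R$-spaces and $c\in lsc_{bi}(X)$. The following assertions are equivalent.

$(i)$ $c$ has the property $(B)$.

$(ii)$ \DP{} has a solution for all Baire probability marginals.

$(iii)$ \DP{} has a solution for all discrete probability marginals.

\noindent If $c$ is bounded and $\lambda_i\in\mathcal P_\sigma(X_i)$ are fixed arbitrarily, they are also equivalent to:

$(iv)$ \DP{} has a solution for all marginals $\mu_i=\theta\lambda_i+(1-\theta)\rho_i$, where $0<\theta<1$ and the $\rho_i$ are discrete probabilities.
\end{theorem}

\begin{proof}
Theorem~\ref{exist} gives $(i)\Rightarrow(ii)$, and $(ii)$ contains $(iii)$ and $(iv)$. Assume now either $(iii)$, or $(iv)$ with $c$ bounded. We may suppose $c\geq0$. We show that every $c_A$ is bounded and sequentially continuous, which gives $(i)$.

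\emph{Step 1: boundedness.} Only the case $(iii)$ needs an argument. Suppose that a section $c(a,\cdot)$, $a\in X_{-i}$, is unbounded or takes the value $+\infty$. Choose $z_k\in X_i$, not necessarily distinct, with $c(a,z_k)\geq4^k$. Take $\mu_i=\sum_{k\geq1}2^{-k}\delta_{z_k}$, and $\mu_j=\delta_{a_j}$ for $j\neq i$. Lemma~\ref{test}, applied to the box $\{(a,z_k)\}$, gives $v_{\max}\DP\geq2^k$ for all $k$, so \DP{} has no solution. Thus all sections are bounded. So is each $c_A$, which lies between $0$ and a section.

\emph{Step 2: if $c\geq m\in\R$ on a box of $X$ containing a sequence $(x^k)$, then}
\begin{equation}\label{key}
L:=\sup_{\phi\in\A(c)}\limsup_{k\to\infty}\oplus\phi(x^k)\geq m.
\end{equation}
We may assume $m>0$, since $0\in\A(c)$. Take $\theta=0$ in the case $(iii)$, and $0<\theta<1$ in the case $(iv)$. On $E=\A(c)$, consider the pointwise bounded sequence
$$h_k(\phi):=\theta\sum_i\lambda_i(\phi_i)+(1-\theta)\sum_i\phi_i(x_i^k).$$
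A countable convex combination $\sum_kw_kh_k$ is the functional $J$ of the marginals $\theta\lambda_i+(1-\theta)\sum_kw_k\delta_{x_i^k}$. It has a maximum on $E$ by hypothesis, and this maximum is at least $m(1-N\theta)$ by Lemma~\ref{test}. Lemma~\ref{simons} gives $\sup_E\limsup_kh_k\geq m(1-N\theta)$. For $\theta=0$ this is \eqref{key}. In the case $(iv)$ we get $\theta\sup c+(1-\theta)L\geq m(1-N\theta)$, and we let $\theta\to0$.

\emph{Step 3: sequential upper semicontinuity.} Let $z_k\to z_0$ in $X_i$ and $a\in X_{-i}$. If $\limsup_kc(a,z_k)>c(a,z_0)$, then along a subsequence $c(a,z_k)\geq m>c(a,z_0)$ for some $m$. The points $x^k:=(a,z_k)$ form a box on which $c\geq m$. Yet every $\phi\in\A(c)$ satisfies $\lim_k\oplus\phi(x^k)=\oplus\phi(a,z_0)\leq c(a,z_0)$, against \eqref{key}. So the sections are sequentially upper semicontinuous, and so are their infima $c_A$.

\emph{Step 4: sequential lower semicontinuity.} Let $A\subseteq X_{-i}$ be a box, $z_k\to z_0$, and $m:=c_A(z_0)$. If $\liminf_kc_A(z_k)<m$, then along a subsequence there are $\varepsilon>0$ and $a^k\in A$ with $c(a^k,z_k)\leq m-\varepsilon$. The points $x^k:=(a^k,z_0)$ lie in the box $A\times\{z_0\}$, on which $c\geq m$. For every $\phi\in\A(c)$,
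$$\oplus\phi(x^k)=\oplus\phi(a^k,z_k)+\phi_i(z_0)-\phi_i(z_k)\leq m-\varepsilon+\phi_i(z_0)-\phi_i(z_k).$$
Since $\phi_i$ is continuous, $L\leq m-\varepsilon$, against \eqref{key}.
\end{proof}

\begin{remark}\label{omega}
The four steps use no hypothesis on the spaces: $(iii)$ always implies that the functions $c_A$ are bounded and sequentially continuous. Continuity itself may fail. Take $X_1=[0,\omega_1]$, $X_2$ a single point, and $c=\chi_{[0,\omega_1)}$, which is lower semicontinuous and not continuous. A continuous function $f\leq c$ is eventually constant, so $f\leq\chi_{[0,\alpha]}\leq c$ for some $\alpha<\omega_1$. The functions $\chi_{[0,\alpha]}$ are continuous, and the nondecreasing map $\alpha\mapsto\mu_1([0,\alpha])$ has a maximum on $[0,\omega_1)$. Hence \DP{} has a solution for every $\mu_1$.
\end{remark}

\section{Solutions of \DP{} for finitely additive marginals}\label{S5}

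We now keep the costs of \cite{Ba} and look for all the marginals that can be allowed. The spaces are again arbitrary completely regular Hausdorff spaces. By Proposition~\ref{duality}, only the existence of a solution of \DP{} is in question.

\begin{definition}
We say that $\mu\in\mathcal M^1(Z)$ is dispersed if there is a sequence of continuous functions $e_k:Z\to[0,1]$ such that $\mu(e_k)>0$ for all $k$, and the sets $\{e_k>0\}$ are pairwise disjoint and form a locally finite family.
\end{definition}

For instance, a Radon probability on a metric space is dispersed exactly when its support is not compact. The limit along a free ultrafilter on $\N$ is neither dispersed nor $\sigma$-additive.

We identify $C_b(Z)$ with $C(\beta Z)$. Each $\mu\in\mathcal M^1(Z)$ is then a Radon probability $\widehat\mu$ on $\beta Z$. Let $\|f\|_\mu$ be the maximum of $|f|$ on the support of $\widehat\mu$. Clearly $\mu(|f|)\leq\|f\|_\mu$.

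\begin{lemma}\label{ascoli}
If $\mu\in\mathcal M^1(Z)$ is not dispersed, every uniformly bounded equicontinuous set $E\subseteq C_b(Z)$ is totally bounded for the seminorm $\|\cdot\|_\mu$.
\end{lemma}

\begin{proof}
Put $d(p,q):=\sup_{f\in E}|f(p)-f(q)|$ for $p,q\in\beta Z$. The restriction of this pseudometric to $Z$ is continuous. Let $S$ be the support of $\widehat\mu$. The members of $E$ are uniformly bounded and $1$-Lipschitz for $d$, so it suffices to prove that $(S,d)$ is totally bounded.

Otherwise there are $\varepsilon>0$ and an infinite set $P_0\subseteq S$ with mutual distances greater than $8\varepsilon$. Given an infinite $P_{k-1}\subseteq P_0$, choose two of its points and $f_k\in E$ whose values at these points differ by more than $8\varepsilon$. Choose $t_k\in\R$ and an infinite $P_k\subseteq P_{k-1}$ such that $r_k:=|f_k-t_k|<\varepsilon$ on $P_k$. One of the two points, say $p_k$, satisfies $r_k(p_k)>4\varepsilon$. Thus
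$$W_k:=\{p\in\beta Z:\ r_k(p)>4\varepsilon,\ r_j(p)<\varepsilon\text{ for all }j<k\}$$
is an open neighbourhood of $p_k$. For $j<k$, the function $r_j$ shows that $d(W_j,W_k)\geq3\varepsilon$. The sets $W_k\cap Z$ are therefore disjoint and locally finite in $Z$. Take continuous $e_k:\beta Z\to[0,1]$ with $e_k(p_k)=1$, vanishing outside $W_k$. As $p_k\in S$, we have $\mu(e_k)>0$. So $\mu$ is dispersed, a contradiction.
\end{proof}

The next lemma describes the obstruction. Its proof starts with two classical devices, Drewnowski's extraction \cite{Dr} and Knowles' description of $\sigma$-additivity by zero-sets of the compactification \cite{Kn}. We spell both out.

\begin{lemma}\label{obstruction}
Let $\mu\in\mathcal M^1(Z)$ be dispersed and $\nu\in\mathcal M^1(Y)\setminus\mathcal P_\sigma(Y)$. There is $c:Z\times Y\to[-1,0]$ with the property $(H)$ for which \DP{} has no solution.
\end{lemma}

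\begin{proof}
\emph{Step 1: functions on $Z$.} Take $(e_k)$ as in the definition, and put
$$s_k:=\mu(e_k)/2,\qquad f_k:=\min(1,e_k/s_k),\qquad e_k':=(e_k-s_k)^+.$$
Then $m_k:=\mu(e_k')>0$, and $f_k=1$ on $\{e_k'>0\}$. For $I\subseteq\N$, the function $f_I:=\sum_{k\in I}f_k$ is continuous with values in $[0,1]$, and $I\mapsto\mu(f_I)$ is finitely additive. By repeated halving we find infinite sets $I_1\supseteq I_2\supseteq\cdots$ with $\mu(f_{I_n})\leq2^{-n}$. Passing to a subsequence $k_1<k_2<\cdots$ with $k_n\in I_n$, we may assume that
\begin{equation}\label{tail}
\mu\Big(\sum_{k>n}f_k\Big)\longrightarrow0.
\end{equation}

\emph{Step 2: functions on $Y$.} There are $\delta>0$ and continuous $h_n:Y\to[0,1]$ with $h_n\downarrow0$ on $Y$ and $\nu(h_n)\geq2\delta$. The function $g:=\sum_{n\geq1}2^{-n}(\delta-h_n)^+$ is continuous, and $0<g\leq1$ on $Y$. On $\beta Y$ it vanishes on the intersection of the decreasing sets $\{h_n\geq\delta\}$, each of which has $\widehat\nu$-measure at least $\delta$. So the image $\sigma$ of $\widehat\nu$ under $g$ is a Borel probability on $[0,1]$ with $\sigma(\{0\})\geq\delta$.

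Choose $1>t_0>t_1>\cdots\to0$ with $\sigma((0,t_{k-1}))\leq m_k/2$ for $k\geq1$. Let $\eta_k:[0,1]\to[0,1]$ be continuous, equal to $1$ on $[t_{k+1},t_k]$ and to $0$ outside $(t_{k+2},t_{k-1})$. Put $\omega_n:=\max_{k\leq n}\eta_k$ and $\ell:=\lim_n\sigma(\omega_n)$. Define $\omega:=\sup_k\eta_k$ on $(0,1]$ and $\omega(0):=1$. Then $\omega=1$ on $[0,t_1]$ and $\omega=\eta_1$ on $[t_1,1]$, so $\omega$ is continuous. Since $\omega\geq\omega_n+\chi_{\{0\}}$ for all $n$,
\begin{equation}\label{jump}
\sigma(\omega)\geq\ell+\delta.
\end{equation}

\emph{Step 3: the cost.} Set
$$c(z,y):=-\sum_{k\geq1}f_k(z)\,\eta_k(g(y))\in[-1,0].$$
Near a given point of $Z$ only finitely many $f_k$ are nonzero. The same is true of the $\eta_k\circ g$ on $Y$, because $g>0$. Hence $c$ has the property $(H)$. The pairs $(-\sum_{k>n}f_k,\,-\omega_n\circ g)$ belong to $\A(c)$, so \eqref{tail} gives $v_{\max}\DP\geq-\ell$.

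Suppose that $(\phi,\psi)$ is a solution, normalized by $\sup\phi=0$. Then $\psi\leq0$. Put $b_k:=-\sup\{\phi(z):e_k'(z)>0\}\geq0$. The constraint on $\{e'_k>0\}\times Y$ gives $\psi\leq b_k-\eta_k\circ g$. Therefore, for every $n$,
$$\phi\leq-\sum_{k\leq n}b_ke_k',\qquad\psi\leq-\max_{k\leq n}(\eta_k-b_k)^+\circ g.$$
Since $\max_{k\leq n}(\eta_k-b_k)^+\geq\omega_n-\sum_{k\leq n}b_k\chi_{(0,t_{k-1})}$, we obtain
$$-\ell\leq\mu(\phi)+\nu(\psi)\leq-\sigma(\omega_n)-\frac12\sum_{k\leq n}b_km_k.$$
Letting $n\to\infty$ shows that all $b_k$ vanish. Thus $\psi\leq-\omega\circ g$ on $Y$, and \eqref{jump} gives $\mu(\phi)+\nu(\psi)\leq-\ell-\delta$, a contradiction.
\end{proof}

\begin{theorem}\label{charges}
Let $X_1,\dots,X_N$ be completely regular Hausdorff spaces and $\mu_i\in\mathcal M^1(X_i)$. The following assertions are equivalent.

$(i)$ \DP{} has a solution for every bounded cost with the property $(H)$.

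$(ii)$ There are no indices $i\neq j$ such that $\mu_i$ is dispersed and $\mu_j\notin\mathcal P_\sigma(X_j)$.

$(iii)$ At least one of the following holds:
\begin{enumerate}
\item[$(a)$] all the marginals are $\sigma$-additive;
\item[$(b)$] no marginal is dispersed;
\item[$(c)$] all the marginals but one are $\sigma$-additive and not dispersed.
\end{enumerate}
\end{theorem}

\begin{proof}
$(i)\Rightarrow(ii)$. Suppose that $(ii)$ fails, say for $(i,j)=(1,2)$. Let $c_0$ be the cost on $X_1\times X_2$ given by Lemma~\ref{obstruction}. Then $c(x):=c_0(x_1,x_2)$ has the property $(H)$. Each pair in $\A(c_0)$ extends by zeros to an element of $\A(c)$. Conversely, $\phi\in\A(c)$ gives the pair $(\phi_1+\sum_{j\geq3}\sup\phi_j,\ \phi_2)\in\A(c_0)$, whose value is at least $J(\phi)$. A solution for $c$ would therefore give one for $c_0$.

$(ii)\Rightarrow(iii)$. If $(a)$ and $(b)$ fail, the set of indices of dispersed marginals and the set of indices of non-$\sigma$-additive marginals are nonempty. By $(ii)$ they are the same singleton, which is $(c)$.

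$(iii)\Rightarrow(i)$. Let $c$ be bounded with the property $(H)$, and put $v:=v_{\max}\DP$. Case $(a)$ follows from Theorem~\ref{exist}. For the other cases, Proposition~\ref{transform} gives a maximizing sequence of conjugate tuples $\phi^n\in\A(c)$, $n\geq1$. Conjugacy implies
$$|\phi^n_i(z)-\phi^n_i(z')|\leq\sup_{a\in X_{-i}}|c(a,z)-c(a,z')|\leq2\|c\|_\infty.$$
Normalize by $\sup\phi_i^n=0$ for $i<N$. Since $\phi^n_N=T_N\phi^n$, each sequence $(\phi^n_i)_n$ is then uniformly bounded and equicontinuous. Let $I$ be the set of $i$ such that $\mu_i$ is not dispersed. By Lemma~\ref{ascoli} we may assume that $\|\phi_i^{n+1}-\phi_i^n\|_{\mu_i}\leq2^{-n}$ for all $n$ and all $i\in I$. With $\tau_n(t):=\max(-2^{-n},\min(t,2^{-n}))$, define for $i\in I$
$$f_i:=\phi_i^1+\sum_{n\geq1}\tau_n\circ(\phi_i^{n+1}-\phi_i^n),\qquad g_i:=\sum_{n\geq1}\min\big\{2^{-n},(f_i-\phi_i^n-2^{1-n})^+\big\}.$$
Both series converge uniformly, so $f_i,g_i\in C_b(X_i)$. The truncations $\tau_n$ have no effect on the support of $\widehat\mu_i$, whence $\|f_i-\phi_i^n\|_{\mu_i}\leq2^{1-n}$. Consequently
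\begin{equation}\label{limit}
|\mu_i(f_i)-\mu_i(\phi_i^n)|\leq2^{1-n}\quad\text{and}\quad\mu_i(g_i)=0\qquad(i\in I).
\end{equation}

\emph{Case $(b)$.} Here $I=\{1,\dots,N\}$. Choose $K\geq6N$ with $\oplus f-c\leq K/2$. We claim that $f-Kg\in\A(c)$. Let $x\in X$ with $t:=\oplus f(x)-c(x)>0$, and let $n\geq1$ be the least integer with $3N2^{-n}\leq t$. Then $t\leq K2^{-n}$, by the choice of $K$ if $n=1$ and by minimality if $n>1$. Since $\oplus\phi^n\leq c$, we have $\sum_i(f_i-\phi_i^n)(x_i)\geq t\geq3N2^{-n}$. So some $i$ satisfies $(f_i-\phi_i^n)(x_i)\geq3\cdot2^{-n}$, and hence $g_i(x_i)\geq2^{-n}$. Thus $t\leq K\sum_ig_i(x_i)$, which proves the claim. By \eqref{limit}, $J(f-Kg)=v$.

\emph{Case $(c)$.} Say that $\mu_1,\dots,\mu_{N-1}$ are $\sigma$-additive and not dispersed. For $i<N$, the zero-set $Z_i:=\{g_i=0\}$ has $\mu_i$-measure $1$ by \eqref{limit}, and $f_i\leq\phi_i^n+2^{1-n}$ on $Z_i$ for all $n$. The bounded function
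$$u_N:=\sup_n\big(\phi_N^n-(N-1)2^{1-n}\big)$$
therefore satisfies $\sum_{i<N}f_i(x_i)+u_N(x_N)\leq c(x)$ on $Z_1\times\dots\times Z_{N-1}\times X_N$. For $i<N$, let $u_i:=f_i$ on $Z_i$ and $u_i:=-M$ elsewhere, where $M:=\|c\|_\infty+\|u_N\|_\infty+\sum_{j<N}\|f_j\|_\infty$. Then $\oplus u\leq c$ on $X$, and Proposition~\ref{transform} gives $\phi\in\A(c)$ with $\phi\geq u$. For $i<N$ we have $\mu_i(\phi_i)\geq\mu_i(f_i)$. Also $\phi_N\geq\phi^n_N-(N-1)2^{1-n}$ everywhere. By \eqref{limit}, $J(\phi)\geq J(\phi^n)-(N-1)2^{2-n}$ for all $n$, so $J(\phi)=v$.
\end{proof}

In particular, let $N=2$ and let $\mu_1$ be a dispersed Baire probability, such as a Gaussian law on $\R$. Then the conclusion of \cite[Corollary 2]{Ba} holds for all bounded costs with $(H)$ if and only if $\mu_2$ is $\sigma$-additive.

\section{Consequences for the classical problem \KP}\label{S6}

For Radon marginals, the plans of \OP{} are Radon measures. This is shown in \cite{Ba} for two marginals, and the same tightness argument applies here.

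\begin{lemma}\label{radon}
Let $\mu_1,\dots,\mu_N$ be Radon probabilities. Each $\gamma\in\Gamma(\mu_1,\dots,\mu_N)$ is represented by some $\pi\in\Pi(\mu_1,\dots,\mu_N)$, and $\int c\,d\gamma=\int c\,d\pi$ for every $c\in lsc_{bi}(X)$.
\end{lemma}

\begin{proof}
By \cite[Theorem 7.10.6]{Bo}, $\gamma$ is represented by a Radon measure if for each $\varepsilon>0$ there is a compact $K$ such that $|\gamma(f)|\leq\varepsilon$ whenever $f\in C_b(X)$, $|f|\leq1$ and $f=0$ on $K$. Put $\delta:=\varepsilon/(N+1)$ and $K:=\prod_iK_i$, with $K_i$ compact and $\mu_i(K_i)>1-\delta$. Given such an $f$, compactness provides open sets $U_i\supseteq K_i$ with $|f|<\delta$ on $\prod_iU_i$. Take continuous $g_i:X_i\to[0,1]$ equal to $0$ on $K_i$ and to $1$ outside $U_i$. Then $|f|\leq\delta+\oplus g$, so $|\gamma(f)|\leq\varepsilon$.

The marginals of the resulting measure $\pi$ are Radon and agree with the $\mu_i$ on $C_b(X_i)$, hence equal them. Finally, $c$ is the supremum of the upward directed family of its bounded continuous minorants, and integration against a Radon measure commutes with such suprema \cite[Section 7.2]{Bo}.
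\end{proof}

\begin{corollary}\label{classical}
Let $X_1,\dots,X_N$ be metric spaces and $c\in lsc_{bi}(X)$. Then $c$ has the property $(B)$ if and only if, for all Radon probabilities $\mu_i$, there are $\pi\in\Pi(\mu_1,\dots,\mu_N)$ and $\phi_i\in C_b(X_i)$ such that
$$\oplus\phi\leq c\ \text{ on }X,\qquad\oplus\phi=c\quad\pi\text{-almost everywhere}.$$
Such $\pi$ and $\phi$ solve \KP{} and \DP. If the spaces are separable and $c$ is bounded, the equivalence remains true when only marginals of full support are considered.
\end{corollary}

\begin{proof}
Under $(B)$, Corollary~\ref{main} and Lemma~\ref{radon} give $\pi$ and $\phi\in\A(c)$ with $\int(c-\oplus\phi)\,d\pi=0$. Conversely, such $\pi$ and $\phi$ are optimal because $v_{\max}\DP\leq v_{\min}\KP$. Discrete probabilities are Radon, so Theorem~\ref{converse} gives $(B)$. For the last assertion, use Theorem~\ref{converse}$(iv)$ with discrete $\lambda_i$ whose atoms are dense.
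\end{proof}

\medskip
\paragraph{\bf Examples on subsets of the real line} Unlike $(H)$, the property $(B)$ depends on the sign of the cost.

\begin{example}
Let $\kappa(x,y):=e^{-x^2y^2}$ on $\R\times\R$. Neither $\kappa$ nor $-\kappa$ has the property $(H)$, since $\sup_x|\kappa(x,y)-\kappa(x,0)|=1$ for $y\neq0$. The cost $-\kappa$ has $(B)$, because $\inf_{x\in A}(-\kappa(x,y))=-e^{-s^2y^2}$ with $s:=\inf_{x\in A}|x|$. It thus admits bounded continuous optimal potentials for all marginals. On the other hand, $\inf_x\kappa(x,\cdot)=\chi_{\{0\}}$ is discontinuous. So for the bounded analytic cost $\kappa$ there are marginals of full support for which \DP{} has no solution.
\end{example}

\begin{example}
The cost $\min(|x|,|y|)$ on $\R\times\R$ is unbounded. It has $(B)$, since its partial infima are the functions $\min(s,|\cdot|)$, $s\geq0$. The cost $xy/(x^2+y^2)$ on $[0,1]^2$, with value $0$ at the origin, is discontinuous. It has $(B)$ by Proposition~\ref{meaning}$(iii)$.
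\end{example}

\begin{example}
With three marginals, even the one-sided condition \eqref{equi} is not necessary. Let $X_1=X_2=\{1,2,\dots\}$ and $X_3=\{0\}\cup\{1/k:k\geq1\}$. Put $c(k,l,z):=1$ if $k=l$ and $z\neq1/k$, and $c(k,l,z):=0$ otherwise. For a box $A\subseteq X_1\times X_2$, the function $c_A$ equals $1-\chi_{\{1/k\}}$ if $A=\{(k,k)\}$, and equals $0$ otherwise. As $X_1$ and $X_2$ are discrete, $c$ has the property $(B)$. However, $c(k,k,1/k)-c(k,k,0)=-1$ for all $k$.
\end{example}

\end{document}
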